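# Second-Order Analysis of Generalized Pattern Searches with Large Refinement Factors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Audet and Dennis proved that, under linear constraints, the limit of a refining subsequence of a Generalized Pattern Search (GPS) is a KKT point if the objective is strictly differentiable there. We carry this result to second order without adding any poll direction. We consider searches that poll a fixed finite set of conforming directions on a preassigned schedule, for instance completely or cyclically. They take no SEARCH steps, and they change the mesh size only by dividing it by a preassigned integer after each unsuccessful poll. If these integers are unbounded, the following holds from almost every starting point: whenever the objective is twice continuously differentiable near the limit and the limit is nondegenerate, it is a strict local minimizer and the whole sequence converges to it. A sufficiently large constant factor already excludes any given nondegenerate saddle point, but no bounded sequence of factors works for all problems and poll sets. A variant for Hölder continuous Hessians allows SEARCH steps outside a sparse sequence of stages.

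**Key words:** Pattern search algorithm, linearly constrained optimization, second-order optimality, saddle point avoidance, derivative-free convergence analysis.

## 1 Introduction

Generalized pattern searches were introduced by Torczon [17], and adapted to linear constraints by Lewis and Torczon [13]. They compare function values along finitely many directions and refine a mesh when no comparison is favorable. Audet and Dennis [6, Theorem 3.7] showed that the limit of a refining subsequence is a KKT point as soon as the objective is strictly differentiable at that limit. Our aim is to show that the same comparisons can deliver a local minimizer.

The problem is

$$\min_{x\in\Omega} f(x),\qquad \Omega=\{x\in\mathbb R^n: a_l^Tx\le b_l,\ l=1,\dots,m\},$$

where $f:\mathbb R^n\to\mathbb R\cup\{\infty\}$ and $\Omega$ has nonempty interior. As in [6], the algorithm works with the barrier function $f_\Omega$, equal to $f$ on $\Omega$ and to $\infty$ outside, and smoothness is assumed only near the limit point.

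A finite set of directions can miss every direction of negative curvature. Audet [4] showed by example that GPS does not guarantee second-order conditions. Abramson [1] obtained a pseudo-second-order condition, which concerns curvature along the poll directions.

Full second-order guarantees have come from sampling more. Abramson and Audet [2] use asymptotically dense directions, the methods of [3] and [9] poll along eigenvectors of approximate Hessians, and [14] uses random directions. The covering step of Audet, Bouchet and Bourdin [5] yields local minimizers from every starting point, even for a class of discontinuous objectives, by making the trial points dense in a neighborhood of the limit.

Gradient methods need no such additions, since they avoid strict saddle points from almost every starting point [12]. Flokas, Vlatakis-Gkaragkounis and Piliouras [8] proved the same for finite difference methods, and asked about direct search and about constraints. The stable manifold theorem behind those results does not apply to a poll step, which is a discontinuous piecewise translation.

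We prove a result of this kind for pattern search. The deciding parameter is the factor $\tau_j$ by which the mesh size is divided after the $j$th unsuccessful poll. For the polling algorithm of Section 2, and for limits that are nondegenerate in the sense of Definition 3.1, we show the following.

- If the $\tau_j$ are unbounded then, from almost every starting point, the limit of a refining subsequence is a strict local minimizer and the whole sequence converges to it. Large factors may be so rare that convergence is still R-linear in the number of evaluations.
- Each nondegenerate saddle point is avoided from almost every starting point when $\tau_j$ is a sufficiently large constant. The algorithm is then an instance of the one in [6].
- For every bounded sequence of factors, there are a poll set and a quadratic objective whose saddle point attracts an open set of starting points.

Without constraints, nondegeneracy means that $f$ is $C^2$ near the limit with a nonsingular Hessian there, and $n+1$ fixed directions suffice. Compared with [6], we assume more at the limit and restrict the polling strategy, and we obtain second-order sufficient conditions in place of first-order necessary ones. Compared with [2], [3], [5], [9] and [14], we use no additional trial directions and no curvature estimates.

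Section 2 describes the algorithm. Section 3 proves the key lemmas, and then gives the linearly constrained theorem, its variant with SEARCH steps, and the example. Section 4 lists what remains open.

## 2 Generalized Pattern Search Algorithms

Let $\Lambda=G\mathbb Z^n$ for a nonsingular matrix $G$, and let $D\subset\Lambda\setminus\{0\}$ be a finite set of poll directions. We assume that $D$ *conforms to* $\Omega$: for every $y\in\Omega$, the tangent cone $T_\Omega(y)$ consists of the nonnegative combinations of $D\cap T_\Omega(y)$. For $\Omega=\mathbb R^n$ this says that $D$ is a positive spanning set, and for a box the $2n$ coordinate directions will do. In general one may take all the columns of a conforming family in the sense of [6]. Such a family exists when the $a_l$ are rational [13].

To describe the order of polling, fix an integer $p\ge1$ and a family $\mathcal B$ of nonempty subsets of $D$, called blocks.

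**Definition 2.1** *A* schedule *is a sequence $B_1,B_2,\dots$ of blocks, any $p$ consecutive ones of which cover $D$. For $h>0$, an* $h$-walk *on this schedule is a sequence with $f_\Omega(y_0)<\infty$ and*

$$y_t=y_{t-1}+hs_t,\qquad s_t\in\operatorname*{argmin}_{s\in B_t\cup\{0\}}f_\Omega(y_{t-1}+hs),$$

*where $s_t=0$ whenever $0$ is a minimizer. Other ties are broken arbitrarily. A point $x$ with $f_\Omega(x)<\infty$ is* $h$-minimal *if $f_\Omega(x+hs)\ge f(x)$ for all $s\in D$.*

Complete polling is the case $B_t=D$. Opportunistic polling that cycles through $D$, resuming with the next direction after a success, has one direction per block. The order may be reshuffled in each cycle, provided this is done independently of $x_0$.

A walk *stops* at the first index $t$ with $s_{t+1}=\dots=s_{t+p}=0$. The point $y_t$ is then $h$-minimal, and the walk is constant from there on.

**A Polling GPS Algorithm**

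- INITIALIZATION: Fix $\delta_0>0$ and, for each $j\ge0$, a schedule and an integer $\tau_j\ge2$. These data do not depend on the starting point. Choose $x_0$ with $f_\Omega(x_0)<\infty$, and set $z_{-1}=x_0$ and $j=0$.
- POLL STEPS (stage $j$): Follow a $\delta_j$-walk from $z_{j-1}$ on the $j$th schedule until it stops. Call its last point $z_j$.
- PARAMETER UPDATE: Set $\delta_{j+1}=\delta_j/\tau_j$, increase $j$ by one, and return to the POLL steps. ∎

The iterates $x_k$ are the points visited, in order. In the language of [6], each nonzero step is a successful iteration, and each stage ends with an unsuccessful one. The *refining subsequences* are therefore the convergent subsequences of $\{z_j\}$. They exist when the iterates are bounded, because a stage descends strictly through a translate of $\delta_j\Lambda$ and so must end.

If the $\tau_j$ are bounded powers of one integer, this is the algorithm of [6] with an empty SEARCH step and no coarsening. We restore those two options in Section 3.2.

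## 3 Key Convergence Results

Suppose that $\hat x$ is a limit of $\delta_j$-minimal points $z_j$ with $\delta_j\to0$, and that $f$ is finite and $C^2$ near $\hat x$. Write

$$g=\nabla f(\hat x),\qquad H=\nabla^2f(\hat x),\qquad T=T_\Omega(\hat x),\qquad V=T\cap(-T).$$

For $s\in D\cap T$ the point $z_j+\delta_js$ is eventually feasible, and the nonnegative quotient $(f(z_j+\delta_js)-f(z_j))/\delta_j$ tends to $g^Ts$. Hence $g^Tw\ge0$ for all $w\in T$, that is, $\hat x$ is a KKT point. This is the argument of [6], and our analysis starts from it. We use the same notation at any KKT point, and we let $P$ be the orthogonal projection onto $V$. Note that $Pg=0$.

**Definition 3.1** *A KKT point $\hat x$ is* nondegenerate *if $f$ is finite and $C^2$ near $\hat x$ and*

*(i) $g^T(s-s')\ne0$ whenever $s,s'\in B\cup\{0\}$ for some block $B$ and $s-s'\notin V$;*

*(ii) $PH$ is invertible as a map from $V$ to $V$.*

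*It is a* nondegenerate saddle *if, in addition, $v^THv<0$ for some $v\in V$.*

Condition (i) is a form of strict complementarity. It is empty at interior points, and for a box with coordinate directions polled one at a time it is the usual condition. Corollary 3.8 shows that (i) and (ii) are generic.

Fix a nondegenerate KKT point $\hat x$. By (i), $g^Ts>0$ for each $s\in D\cap T$ outside $V$. Since $D\cap T$ generates $T$, it follows that

$$g^Tw>0\ \text{ for all } w\in T\setminus V,\qquad\text{and } D\cap V \text{ positively spans } V. \tag{1}$$

In particular, the critical cone $\{w\in T:g^Tw=0\}$ is $V$. If $\hat x$ is not a saddle, then $H$ is positive definite on this cone by (ii). This is the second-order sufficient condition, and it makes $\hat x$ a strict local minimizer [15, Theorem 12.6].

Below, $c$ and $C$ are positive constants that may change from line to line. They depend only on $f,\Omega,\hat x,\Lambda,D,\mathcal B$ and $p$. In particular, they do not depend on mesh sizes or schedules. A mesh size is *small* if it is below such a constant.

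Let $\sigma=\max_{s\in D}\|s\|$ and $\omega(r)=\max\{\|\nabla^2f(x)-H\|:\|x-\hat x\|\le r\}$. Let $U$ and $U'$ be the closed balls about $\hat x$ of radii $\rho$ and $2\rho$. Choose $\rho$ so small that $f$ is $C^2$ near $U'$, that $\Omega\cap U'=(\hat x+T)\cap U'$, and that the next two properties hold.

First, for $x\in U$, $0<h\le\rho/\sigma$ and $s,s'$ as in (i),

$$f(x+hs)-f(x+hs')\ \text{ is nonzero and has the sign of }\ g^T(s-s'). \tag{2}$$

This comes from the mean value theorem. Second, by (ii) and the continuity of the Hessian,

$$\|x-y\|\le C\|P\nabla f(x)-P\nabla f(y)\|\qquad\text{for } x,y\in U' \text{ with } x-y\in V. \tag{3}$$

Applying (3) to $\hat x+P(x-\hat x)$ and $\hat x$, and using that $\nabla f$ is Lipschitz on $U'$, gives

$$\|x-\hat x\|\le C\big(\operatorname{dist}(x-\hat x,V)+\|P\nabla f(x)\|\big)\qquad\text{for } x\in U'. \tag{4}$$

Since $T+V=T$, the feasibility of a point of $U'$ depends only on its class modulo $V$. Finally, by (1) and compactness of the unit sphere of $V$,

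$$\text{for each nonzero } v\in V \text{ there is } s\in D\cap V \text{ with } v^Ts\le-c\|v\|. \tag{5}$$

Our first lemma locates the unsuccessful iterates. It is in the spirit of the stationarity estimates of [7] and [11].

**Lemma 3.2** *There is a constant $C_0$ such that, for small $\delta$, every $\delta$-minimal point $x\in U$ satisfies $\|x-\hat x\|\le C_0\delta$. Moreover, $\hat x$ is an isolated KKT point.*

**Proof.** If $P\nabla f(x)\neq0$, take $s$ from (5) for this vector. The point $x+\delta s$ is feasible, so

$$0\le f(x+\delta s)-f(x)\le-c\delta\|P\nabla f(x)\|+C\delta^2 .$$

Thus $\|P\nabla f(x)\|\le C\delta$. By (4), it remains to show that $\operatorname{dist}(x-\hat x,V)\le C\delta$.

If this fails, there are $\eta_i\to0$ and $\eta_i$-minimal points $\hat x+\eta_iw_i\in U$ with $\operatorname{dist}(w_i,V)\to\infty$. Let $I$ index the constraints active at $\hat x$. Along a subsequence, $a_l^Tw_i$ is bounded for $l$ in a proper subset $J$ of $I$, and tends to $-\infty$ for $l\in I\setminus J$.

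Projecting $w_i$ onto $\{w:a_l^Tw=0,\ l\in J\}$ moves it a bounded distance. For a large $i$, the projection $\bar w$ therefore has $a_l^T\bar w<0$ for all $l\in I\setminus J$. So $\bar w\in T\setminus V$, and $g^T\bar w>0$ by (1).

For small $\epsilon>0$, the tangent cone at $\hat x+\epsilon\bar w$ is $\{w:a_l^Tw\le0,\ l\in J\}$, which contains $-\bar w$. By conformity it contains some $s\in D$ with $g^Ts<0$. Then $w_i+s\in T$ for large $i$. The step $\eta_is$ from $\hat x+\eta_iw_i$ is thus feasible, and it lowers $f$ by (2). This contradicts minimality.

Now let $x$ be a KKT point close to $\hat x$. If $x-\hat x\notin V$, then $\hat x-x\in T_\Omega(x)$ and $g^T(\hat x-x)<0$. Hence some $s\in D\cap T_\Omega(x)$ has $g^Ts<0$. As $D$ is finite and $x$ is close to $\hat x$, this gives $\nabla f(x)^Ts<0$, which is impossible. So $x-\hat x\in V$. Then $V\subset T_\Omega(x)$ and $P\nabla f(x)=0$, and (4) gives $x=\hat x$. ∎

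A run with limit point $\hat x$ never produces a value below $f(\hat x)$. Accordingly, for $0<h\le\delta$, call an $h$-walk *$\delta$-trapped* if

$$\|y_0-\hat x\|\le C_0\delta\qquad\text{and}\qquad f(y_t)\ge f(\hat x)\ \text{ for all } t .$$

**Lemma 3.3** *For small $\delta$, every $\delta$-trapped $h$-walk stops at an index at most $C\delta/h$. It stays within $C\delta$ of $\hat x$, and it ends within $C_0h$ of $\hat x$.*

**Proof.** Let $t_*$ be the first index with $y_t\notin U$, or $\infty$ if there is none. Call a step $s_t$ with $t\le t_*$ *transversal* if $s_t\notin V$.

*Transversal steps end early.* By (2), a transversal step has $g^Ts_t\le-c$. The other steps with $t\le t_*$ have $g^Ts_t=0$. The quantity $g^T(y_t-\hat x)$ is nonnegative and is initially at most $C\delta$. So there are at most $C\delta/h$ transversal steps.

If $s_t$ is transversal and $t>p$, then so is one of the $p$ preceding steps. Otherwise $s_t\in B_i$ for some $t-p\le i<t$, and this direction is feasible at $y_{i-1}$ because $y_{i-1}-y_{t-1}\in V$. By (2), it is strictly better there than every element of $(B_i\cap V)\cup\{0\}$. This contradicts $s_i\in V$.

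Let $t_1$ be the index of the last transversal step, or $0$ if there is none. We have shown that $t_1\le C\delta/h$. Consequently

$$\|y_{t_1}-\hat x\|\le C\delta,\qquad \operatorname{dist}(y_t-\hat x,V)\le C\delta\quad\text{for } t\le t_*. \tag{6}$$

*The walk stays in $U$.* Whenever $y_t\in U$, we have

$$f(y_t)-f(y_{t+p})\ge ch\|P\nabla f(y_t)\|-Ch^2 . \tag{7}$$

This is clear if $P\nabla f(y_t)=0$. Otherwise the direction given by (5) belongs to one of the next $p$ blocks. It is tried at a point within $p\sigma h$ of $y_t$, where it is feasible, and the step taken there does at least as well. Taylor's theorem then gives (7).

Suppose that $t_*$ is finite. Since $C_0\delta<\rho/2$, the indices $t=t_*-ip$ with $1\le i\le\lfloor\rho/(2p\sigma h)\rfloor$ are nonnegative, and they satisfy $\rho/2\le\|y_t-\hat x\|\le\rho$. By (4) and (6), $\|P\nabla f(y_t)\|\ge c$ at these indices. Summing (7) over them gives $f(y_0)-f(y_{t_*})\ge c$. But

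$$f(y_0)-f(y_{t_*})\le f(y_0)-f(\hat x)\le C\delta ,$$

a contradiction for small $\delta$.

The walk therefore descends through the finite set $U\cap(y_0+h\Lambda)$ and stops at some point $y_\infty$. Lemma 3.2 gives $\|y_\infty-\hat x\|\le C_0h$, and so $\|P\nabla f(y_\infty)\|\le Ch$.

*Counting the remaining steps.* For $t\ge t_1$ put $e_t=f(y_t)-f(y_\infty)\ge0$ and $r_t=\|y_t-y_\infty\|$. Since $y_t-y_\infty\in V$, Taylor's theorem and (3) give

$$e_t\le C(r_t+h)^2,\qquad r_t\le C(\|P\nabla f(y_t)\|+h).$$

Combining these with (7), we obtain

$$e_t-e_{t+p}\ge chr_t-Ch^2\qquad\text{and}\qquad e_t-e_{t+p}\ge ch\sqrt{e_t}-Ch^2. \tag{8}$$

As long as $\sqrt{e_t}$ exceeds a suitable constant multiple of $h$, the second inequality yields

$$\sqrt{e_t}-\sqrt{e_{t+p}}\ \ge\ \frac{e_t-e_{t+p}}{2\sqrt{e_t}}\ \ge\ ch .$$

By (6), $\sqrt{e_{t_1}}\le C\delta$. Since $e_t$ is nonincreasing, there is $t_2\le C\delta/h$ such that $e_t\le Ch^2$ for all $t\ge t_2$. For these $t$, the first inequality in (8) gives $r_t\le Ch$.

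A ball of radius $Ch$ contains a bounded number of points of $y_0+h\Lambda$. The walk never returns to a point it has left, and it moves at least once in any $p$ indices before it stops. It therefore stops by index $t_2+C\le C\delta/h$. Each step has length at most $\sigma h$, so the walk stays within $C\delta$ of $\hat x$. ∎

The next lemma is the heart of the analysis. Comparing two trajectories to show that the set of trapped points is thin is an idea that Jin et al. [10] used for gradient descent, where the difference grows geometrically. Here the difference often does not change at all. What we use instead is that two walks on one schedule choose from the same steps, and each prefers its own choice.

**Lemma 3.4** *There is a constant $C_1$ with the following property. For small $\delta$, let $\{y_t\}$ and $\{y_t'\}$ be $\delta$-trapped $h$-walks on the same schedule, with $y_0-y_0'\in V$. Then*

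$$(y_0-y_0')^TH(y_0-y_0')\ \ge\ -C\delta^2\Big(\frac h\delta+\omega(C_1\delta)\Big).$$

**Proof.** By Lemma 3.3, we may choose $C_1$ so that both walks and all their trial points lie within $C_1\delta$ of $\hat x$. Write $\omega=\omega(C_1\delta)$ and $d_t=y_t-y_t'$.

Suppose that $d=d_{t-1}\in V$, and abbreviate $y=y_{t-1}$, $y'=y'_{t-1}$, $s=s_t$, $s'=s_t'$. The same steps are feasible at $y$ and at $y'$. Hence

$$f(y+hs)-f(y+hs')\ \le\ 0\ \le\ f(y'+hs)-f(y'+hs'). \tag{9}$$

If $s-s'\notin V$, then by (2) the two differences in (9) would be nonzero and of the same sign. So $v=h(s-s')$ lies in $V$, and so does $d_t=d+v$. By induction, (9) holds at every step.

Subtracting the right side of (9) from the left side gives

$$\int_0^1\!\!\int_0^1 d^T\nabla^2f(y'+hs'+\alpha d+\beta v)\,v\;d\alpha\,d\beta\ \le\ 0 .$$

Therefore $d^THv\le\omega\|d\|\|v\|\le C\omega\delta h$, and

$$d_t^THd_t=d^THd+2d^THv+v^THv\ \le\ d_{t-1}^THd_{t-1}+C(\omega\delta h+h^2).$$

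By Lemma 3.3, both walks have stopped at some common index $N\le C\delta/h$, and $\|d_N\|\le2C_0h$. Summing over $t\le N$, we find

$$-Ch^2\ \le\ d_N^THd_N\ \le\ d_0^THd_0+C(\omega\delta^2+h\delta).$$

Since $h\le\delta$, this is the claim. ∎

We will not need to know how the algorithm reached the start of a trapped walk. It is enough that it moved on a lattice. For a given schedule, let $\Sigma(\delta,h)$ be the set of starting points of $\delta$-trapped $h$-walks, and put

$$E(\delta,h)=\Sigma(\delta,h)+\delta\Lambda .$$

**Lemma 3.5** *If $\hat x$ is a nondegenerate saddle, there is a constant $C_2$ such that, for small $\delta$, all $0<h\le\delta$ and every ball $K$ of radius at least $\delta$,*

$$\operatorname{vol}\big(E(\delta,h)\cap K\big)\ \le\ C_2\Big(\frac h\delta+\omega(C_1\delta)\Big)^{1/2}\operatorname{vol}(K).$$

**Proof.** By Lemma 3.3, only finitely many step sequences occur in trapped walks. For each of them, the admissible starting points are described by countably many inequalities involving $f_\Omega$ on $U'$, where it is a Borel function. So $\Sigma=\Sigma(\delta,h)$ is a Borel set.

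Let $\theta=(h/\delta+\omega(C_1\delta))^{1/2}$, and fix a unit vector $\bar v\in V$ with $\bar v^TH\bar v<0$. By Lemma 3.4, each line parallel to $\bar v$ meets $\Sigma$ in a set of diameter at most $C\theta\delta$. As $\Sigma$ lies in a ball of radius $C_0\delta$, Fubini's theorem gives $\operatorname{vol}(\Sigma)\le C\theta\delta^n$. Finally, a ball of radius $r\ge\delta$ meets at most $C(r/\delta)^n$ of the translates of $\Sigma$ by $\delta\Lambda$. ∎

### 3.1 Linearly Constrained Convergence Results

For a nondegenerate saddle $\hat x$, define the threshold $R(\hat x)=8C_2^2$. It does not depend on $x_0$, $\delta_0$, the factors or the schedules. We can now state the main result, which includes the case $\Omega=\mathbb R^n$. Nothing is assumed about $f$ away from the limit.

**Theorem 3.6** *Fix the problem and all the data of the polling algorithm except $x_0$. There is a set $Z\subset\mathbb R^n$ of Lebesgue measure zero such that the following hold whenever the limit $\hat x$ of a refining subsequence is nondegenerate.*

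*(a) The whole sequence $\{x_k\}$ converges to $\hat x$. For all large $j$, stage $j+1$ stays within $C\delta_j$ of $\hat x$ and uses at most $C\tau_j$ function evaluations.*

*(b) If $x_0\notin Z$, then $\hat x$ is not a saddle with $R(\hat x)\le\limsup_j\tau_j$.*

*(c) If $x_0\notin Z$ and the $\tau_j$ are unbounded, then $\hat x$ satisfies the second-order sufficient condition and is a strict local minimizer of $f$ on $\Omega$.*

**Proof.** The values $f(x_k)$ are nonincreasing and $f$ is continuous at $\hat x$, so $f(x_k)\ge f(\hat x)$ for all $k$. Choose $J$ in the refining subsequence with $z_J\in U$ and $\delta_J$ small. Lemma 3.2 gives $\|z_J-\hat x\|\le C_0\delta_J$.

If $j\ge J$ and $\|z_j-\hat x\|\le C_0\delta_j$, then stage $j+1$ is a $\delta_j$-trapped $\delta_{j+1}$-walk. By Lemma 3.3, $\|z_{j+1}-\hat x\|\le C_0\delta_{j+1}$. By induction all later stages are trapped, and Lemma 3.3 gives (a).

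Let $E_j=E(\delta_j,\delta_{j+1})$, formed with the schedule of stage $j+1$. This set does not depend on $x_0$. Because the factors are integers, $z_j\in x_0+\delta_j\Lambda$. We have just seen that $z_j\in\Sigma(\delta_j,\delta_{j+1})$ for $j\ge J$. Therefore

$$x_0\in Z(\hat x,J):=\bigcap_{j\ge J}E_j .$$

Suppose that $\hat x$ is a saddle with $R(\hat x)\le\limsup_j\tau_j$, and let $K$ be any ball. Since the $\tau_j$ are integers, $\tau_j\ge R(\hat x)$ infinitely often. Choose such a $j\ge J$ so large that $\delta_j$ is less than the radius of $K$ and $\omega(C_1\delta_j)\le1/R(\hat x)$. Lemma 3.5 then gives

$$\operatorname{vol}\big(Z(\hat x,J)\cap K\big)\le\operatorname{vol}(E_j\cap K)\le\tfrac12\operatorname{vol}(K).$$

So $Z(\hat x,J)$ has no point of density one. By Lebesgue's density theorem, it has measure zero.

Nondegenerate KKT points are isolated by Lemma 3.2, so there are only countably many. Let $Z$ be the union of the sets $Z(\hat x,J)$ over all nondegenerate saddles with $R(\hat x)\le\limsup_j\tau_j$ and all sufficiently large $J$. This proves (b).

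If the $\tau_j$ are unbounded, then (b) excludes every nondegenerate saddle, and (c) follows from the remark after (1). ∎

**Remark 3.7** *Unbounded factors are compatible with linear convergence. Take $\tau_j=j$ for $j=2,4,8,\dots$ and $\tau_j=2$ otherwise. By (a), the first $j$ stages use $O(j)$ evaluations, and after them the error is $O(2^{-j})$. For earlier local convergence results near unconstrained minimizers, see [7].*

For smooth objectives the theorem has a global form with a constant factor. Part (b) below is a standard use of Sard's theorem, as in [16].

**Corollary 3.8** *Let $f$ be finite and $C^2$ on $\mathbb R^n$.*

*(a) Suppose that a level set $L=\{x\in\Omega:f(x)\le\alpha\}$ is compact and that its KKT points are nondegenerate. There is a number $R$ such that, if $\limsup_j\tau_j\ge R$, the polling algorithm converges to a strict local minimizer from almost every $x_0\in L$.*

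*(b) For almost every $q\in\mathbb R^n$, all KKT points of $f(x)+q^Tx$ on $\Omega$ are nondegenerate.*

**Proof.** The KKT points in $L$ form a compact set and are isolated, so there are finitely many. Let $R$ be an upper bound for the thresholds of the saddles among them. The iterates stay in $L$, so a refining subsequence exists, and Theorem 3.6 gives (a).

For (b), consider one of the finitely many faces of $\Omega$. At the points of its relative interior, $V$ is the direction space of the face, and a KKT point satisfies $P\nabla f(x)=-Pq$. The map $x\mapsto P\nabla f(x)$ from this relative interior to $V$ is $C^1$ between spaces of equal dimension. By Sard's theorem, for almost every value of $Pq$ all solutions satisfy (ii). They are then isolated, and hence countable.

Fix such a value of $Pq$, a solution $x$, and a pair with $s-s'\notin V$. Then $(\nabla f(x)+q)^T(s-s')$ is a nonconstant affine function of $q-Pq\in V^\perp$, so it vanishes only on a null set. The set of $q$ for which (i) or (ii) fails at some solution is a projection of a $\sigma$-compact set, and hence measurable. Fubini's theorem shows that it is null. ∎

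### 3.2 Convergence Results with SEARCH Steps

The polling discipline is needed only from time to time. Consider a general GPS run with mesh sizes $\Delta_k=\Delta_0\tau^{r_k}$, where $\tau\ge2$ and the $r_k$ are integers, and with $x_{k+1}\in x_k+\Delta_k\Lambda$. The SEARCH steps, the polling order and the coarsening are arbitrary.

Independently of $x_0$, fix a sequence of schedules and numbers $\delta_1>h_1\ge\delta_2>h_2\ge\cdots$, each of the form $\Delta_0\tau^{-r}$ with $r$ a nonnegative integer, such that

$$\sum_j (h_j/\delta_j)^{1/2}<\infty .$$

For example, $\delta_j=\Delta_0\tau^{-j^2}$ and $h_j=\delta_j\tau^{-j}$ will do. Call the run *checked* if, for each $j$, there is an iteration $k_j$ such that

- $x_{k_j}$ is $\delta_j$-minimal, and $\Delta_k\ge\delta_j$ for all $k\le k_j$;
- the next iterations follow an $h_j$-walk from $x_{k_j}$ on the $j$th schedule until it stops.

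This is easy to arrange when the iterates are bounded. Between the prescribed walks, poll with $D$ and refine by one power of $\tau$ at a time. Only finitely many successes are possible on $x_0+\delta_j\Lambda$, so an unsuccessful iteration with mesh size $\delta_j$ must occur. The first one serves as $k_j$.

**Theorem 3.9** *For almost every $x_0$, the following holds for every checked run from $x_0$. If a limit point $\hat x$ of $\{x_{k_j}\}$ is nondegenerate and $\nabla^2f$ is Hölder continuous near it, then $\hat x$ is a strict local minimizer of $f$ on $\Omega$.*

**Proof.** Suppose that such a limit point $\hat x$ is a saddle. As before, $f(x_k)\ge f(\hat x)$ for all $k$. By Lemma 3.2, the walk from $x_{k_j}$ is $\delta_j$-trapped for infinitely many $j$. Since $x_{k_j}\in x_0+\delta_j\Lambda$, the point $x_0$ lies in $E(\delta_j,h_j)$ for infinitely many $j$.

The $\delta_j$ decrease at least geometrically, so Hölder continuity gives $\sum_j\omega(C_1\delta_j)^{1/2}<\infty$, the sum being over large $j$. By Lemma 3.5, the volumes of $E(\delta_j,h_j)\cap K$ are summable for every ball $K$. The Borel–Cantelli lemma shows that the points lying in infinitely many of these sets form a null set. It remains to take the union over the countably many nondegenerate saddles. ∎

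### 3.3 Bounded Factors Do Not Suffice

The hypothesis on the factors in Theorem 3.6(c) cannot be weakened.

**Theorem 3.10** *For each integer $\bar\tau\ge2$, there are a quadratic $f$ on $\Omega=\mathbb R^3$ with a nondegenerate saddle at the origin, a set of seven directions and a cyclic schedule with the following property. Whenever $2\le\tau_j\le\bar\tau$ for all $j$, the polling algorithm converges to the origin from a nonempty open set of starting points.*

**Proof.** Let $\varepsilon=1/(32\bar\tau)$, $\Lambda=\mathbb Z\times\mathbb Z\times\varepsilon\mathbb Z$, and

$$f(u,v,w)=\varepsilon^2u^2-\varepsilon v^2+w^2 .$$

Each stage makes repeated passes through the following positive spanning set, one direction at a time:

$$d_1=(-1,1,1),\quad d_2=(0,-2,-1),\quad d_3=(-1,-1,-1),\quad d_4=(0,2,1),$$
$$d_5=(0,0,\varepsilon),\quad d_6=(0,0,-\varepsilon),\quad d_7=(1,0,0).$$

Since $f$ is homogeneous, we may divide the coordinates by the current mesh size and take $h=1$. A refinement then multiplies the coordinates by $\tau_j$. Put

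$$\beta=\tfrac12(1-\varepsilon+\varepsilon^2),\qquad F=\varepsilon^2u-\beta,\qquad Y=\varepsilon v,\qquad W=Y-w ,$$

and note that $0.49<\beta<0.5$. The steps $d_1,d_2,d_3,d_4$ change $f$ by

$$-2(F+W),\qquad 1-4\varepsilon+4Y-2w,\qquad -2(F-W),\qquad 1-4\varepsilon-4Y+2w,$$

respectively. We show that if a stage starts in the open set

$$O=\{F>0,\ |Y|<\tfrac18,\ |w|<\tfrac1{16}\},$$

then so does the next one.

Call a point *central* if $|Y|\le\frac18+\varepsilon$ and $|w|\le\frac1{16}$. At a central point, $d_2$ and $d_4$ are rejected. After a step $d_1$ from a central point, $d_2$ changes $f$ by $-1+4Y-2w<0$, where $Y$ and $w$ refer to the central point. After a step $d_3$, likewise, $d_4$ changes $f$ by $-1-4Y+2w<0$. The step $d_7$ is rejected when $u\ge0$.

So, while $u\ge0$ and the points at which $d_1$ and $d_3$ are tried are central, a pass consists of three operations.

1. If $F+W>0$, move by $d_1+d_2$. This lowers $F$ by $\varepsilon^2$ and lowers $Y$ by $\varepsilon$.
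2. If now $F-W>0$, move by $d_3+d_4$. This lowers $F$ by $\varepsilon^2$ and raises $Y$ by $\varepsilon$.
3. If $|w|>\varepsilon/2$, change $w$ by $\varepsilon$ so as to reduce $|w|$.

We check that $|Y|\le\frac18$ at the start of every pass, which implies the required centrality. If both or neither of operations 1 and 2 act, then $Y$ is unchanged. If only operation 2 acts, then $F+W\le0<F-W$. So $Y<w\le\frac1{16}$ before $Y$ is raised. If only operation 1 acts, then $F+W>0\ge(F-\varepsilon^2)-(W-\varepsilon)$. So $W>0$, and $Y>-\frac1{16}$ before $Y$ is lowered. The bound persists in each case.

Next we bound $F$ from below. Once $F\le-\varepsilon$, each action of operation 1 or 2 reduces $|W|$ by exactly $\varepsilon$. At central points $|W|\le\frac14$, and operation 3 changes $W$ by at most $\frac1{16}+\varepsilon\le\frac14$ over the whole stage. So at most $1/(2\varepsilon)$ such actions occur, and throughout the stage

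$$F\ \ge\ -\varepsilon-\varepsilon^2-\varepsilon/2\ \ge\ -2\varepsilon .$$

In particular $u$ stays positive, the description of a pass remains valid, and the stage ends.

At its end, $F+|W|\le0$ and $|w|\le\varepsilon/2$. Hence $-2\varepsilon\le F\le0$, $|W|\le2\varepsilon$ and $|Y|\le5\varepsilon/2$. After multiplication of the coordinates by $\tau_j$, we have

$$|w|\le\tfrac1{64},\qquad |Y|\le\tfrac5{64},\qquad 0<\beta-4\varepsilon\le F\le\bar\tau\beta .$$

The next stage thus starts in $O$. The scaled iterates remain bounded and $\delta_j\to0$, so $x_k\to0$ for every $x_0\in\delta_0O$. ∎

**Remark 3.11** *The same example shows that SEARCH steps cannot be left entirely free. The box*

$$Q=\{\tfrac14\le\varepsilon^2u\le\tfrac14+\varepsilon^2,\ |v|\le\tfrac12,\ |w|\le\tfrac\varepsilon2\}$$

*meets every translate of $\Lambda$, and the formulas above show that its points are $1$-minimal. On $Q$ we have $|f-1/(16\varepsilon^2)|\le1$, so $\max_Qf<4\min_Qf$. Whatever the factors, a SEARCH step can therefore move from any point of $\delta_jQ$ to a better mesh point in $\delta_{j+1}Q$. This leads to the saddle from every $x_0\in\delta_0Q$.*

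## 4 Concluding Remarks

The analysis combines the local point of view of Audet and Dennis with a second use of Torczon's lattice. In the first-order theory, the lattice forces the mesh to be refined. Here it also ties the position of an unsuccessful iterate, modulo the mesh, to the starting point. After a large refinement, only a thin set of positions can remain near a nondegenerate saddle, and almost no starting point lands in that set every time.

Several cases are not covered. We prove nothing about degenerate or nonisolated saddles. Lemma 3.4 needs a schedule that is fixed in advance, so Theorem 3.6 does not apply to polls that are reordered by a surrogate, or restarted from the first direction after each success. Such strategies are allowed only between the prescribed walks of Theorem 3.9. Finally, the directions in Theorem 3.10 depend on $\bar\tau$. Our results leave open whether, for a given poll set, one constant factor can exclude the nondegenerate saddles of all objectives.
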